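# A Complete Algorithm for Rewriting Graph Queries under $\mathcal{ELHI}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph database can answer an ontology-mediated query once the ontology has been compiled into the query. Unions of conjunctive two-way regular path queries (UC2RPQs) are a natural target for this compilation, but the known rewritings depend on syntactic restrictions that are sufficient without being necessary. We give an exact condition for arbitrary $\mathcal{ELHI}$ ontologies and arbitrary UC2RPQs without data tests. The condition is decidable in doubly exponential time, and a rewriting can be computed whenever one exists. If the signature of the data is part of the input, the problem is 2ExpTime-complete, already for $\mathcal{EL}$ ontologies and navigational conjunctive queries. We also show that an $\mathcal{ELHI}$ ontology admits rewritings of all navigational conjunctive queries exactly when it admits rewritings of all atomic queries.

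## 1 Introduction

In ontology-mediated query answering, a query is posed in the vocabulary of an ontology, and its answers must reflect the facts that the ontology implies. *Query rewriting* leaves this task to an ordinary database system by replacing the ontology and the query with a single query over the stored data. For relational systems the target is first-order logic, and the DL-Lite family was designed to fit it [8]. Graph query languages such as GQL can also follow paths of unbounded length. Their common core, the *unions of conjunctive two-way regular path queries* (UC2RPQs), can therefore absorb some recursion from the ontology. We ask exactly when it can absorb all of it.

Several sufficient conditions are known. Dimartino et al. [13] rewrite instance and conjunctive queries under linear ontologies, and Dragovic et al. [14] rewrite restricted navigational queries under DL-Lite. Our starting point is the work of Löhnert, Augsten, Okulmus and Ortiz [17]. They rewrite *navigational conjunctive queries* (NCQs) into UC2RPQs under $\mathcal{ELH}i^{ql}$, a fragment of $\mathcal{ELHI}$ that limits conjunction and inverse roles. They also exhibit a path query with no rewriting. More recently, Carral, Gruson and Manière [10] gave a stratification condition that guarantees UC2RPQ rewritings of atomic queries under positive Horn-$\mathcal{ALCHI}$ ontologies. Two other recent papers move to the stronger target of nested path queries, for DL-Lite [18] and for stratified $\mathcal{ELI}$ [1]. These results do not determine whether a query outside the respective fragment has a UC2RPQ rewriting.

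Exact answers exist for other targets. First-order rewritability is decidable for conjunctive queries under Horn ontologies [4], and rewritability into linear Datalog corresponds to bounded pathwidth [19]. To our knowledge, no such result was available for ontology-mediated queries with UC2RPQs as the target. Our criterion develops the degree-counting argument behind the negative result of [17], and is related to the segments used to minimize path queries in [15]. We decide it through a limitedness problem, as was done for boundedness questions in [2,3].

We obtain the following results, for $\mathcal{ELHI}$ TBoxes and queries without data tests.

- A UC2RPQ is rewritable under a TBox if and only if each certain answer is witnessed by a graph made of boundedly many paths (Theorem 1).
- If all atomic queries are rewritable under a TBox, then so are all NCQs, and also a larger class of queries (Theorem 2). Thus the step from atomic queries to NCQs in [17] needs no restriction on the TBox, and it applies to the rewritings of [10] as well.
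- Rewritability is decidable in 2ExpTime, and a rewriting can be computed whenever there is one (Theorem 3).
- With the data signature as part of the input, the problem is 2ExpTime-hard already for $\mathcal{EL}$ and NCQs. With unrestricted data, it is ExpSpace-hard for UC2RPQs and a fixed TBox (Theorem 4).

Section 2 fixes the setting. Section 3 represents certain answers by trees. Section 4 characterizes rewritability, Section 5 decides it, and Section 6 lists open questions. The proofs are in the appendix.

## 2 Preliminaries

**Ontology language.** A *role* is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. An $\mathcal{ELHI}$ *TBox* $\mathcal T$ is a finite set of axioms
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad r\sqsubseteq s,$$
where $A,A_i,B$ are concept names or $\top$, and $r,s$ are roles. The semantics is standard. Other inclusions abbreviate their normal forms, which use fresh concept names. An $\mathcal{EL}$ TBox has neither inverses nor role inclusions. We write $\sqsubseteq^*$ for the least preorder with $r\sqsubseteq^*s$ and $r^-\sqsubseteq^*s^-$ for all $r\sqsubseteq s\in\mathcal T$. Positive Horn-$\mathcal{ALCHI}$ is covered, since $A\sqsubseteq\forall r.B$ is equivalent to $\exists r^-.A\sqsubseteq B$.

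**Data model.** An *ABox* $\mathcal A$ has a finite non-empty set of nodes, labelled by sets of concept names, and a finite set of edges $r(a,a')$ with $r$ a role name. Such an edge also counts as an $r^-$-edge from $a'$ to $a$. A $\Sigma$-ABox uses only names from the finite signature $\Sigma$. A *pointed* ABox comes with a tuple $\vec a$ of nodes. We write $\to$ for the existence of a homomorphism, which must preserve labels, edges and this tuple.

**Query language.** A *regular path expression* (RPE) is a regular expression over roles and concept tests $\langle A\rangle$. It is evaluated under walk semantics, where tests do not move. We freely use $\varepsilon$, which is equivalent to $\langle A\rangle^*$. A *C2RPQ* is a conjunction of atoms $\pi(z,z')$ with $\pi$ an RPE, together with a tuple $\vec x$ of distinct answer variables occurring in it. A *UC2RPQ* is a finite union of C2RPQs with the same $\vec x$.

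An *atomic query* $A(x)$ stands for $\langle A\rangle(x,x)$. In an *NCQ* [17], each RPE is a union of tests, or has the form $\pi_1+\dots+\pi_n$ or $(\pi_1+\dots+\pi_n)^*$, where each $\pi_i$ is $r$ or $r^*$ for a role $r$. We do not consider tests on property values.

**Definition 1.** An *ontology-mediated query* (OMQ) is a triple $Q=(\mathcal T,\Sigma,q)$ of an $\mathcal{ELHI}$ TBox, a signature and a UC2RPQ. A pointed $\Sigma$-ABox $(\mathcal A,\vec a)$ is *positive* if $\vec a$ is an answer to $q$ in every model of $\mathcal T$ and $\mathcal A$. A *rewriting* of $Q$ is a UC2RPQ whose answers over each $\Sigma$-ABox $\mathcal A$ are exactly the tuples $\vec a$ with $(\mathcal A,\vec a)$ positive.

The signature is *full* if it contains all names in $\mathcal T$ and $q$. This amounts to allowing all ABoxes, as in [17].

Let $\mathrm{tp}_{\mathcal A}(a)$ be the set of concept names that $\mathcal T$ and $\mathcal A$ entail at $a$. We use the following standard properties of the *canonical model* built by the chase; see, e.g., [5].

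- **(C1)** The certain answers are the tuples of ABox nodes that are answers in the canonical model. Positivity and entailed concept names are preserved by homomorphisms.
- **(C2)** The model has an $r$-edge between two ABox nodes iff $\mathcal A$ has an $s$-edge between them for some $s\sqsubseteq^*r$. The rest of the model consists of a tree $\mathcal U_a$ at each node $a$, whose root $a$ has the labels $\mathrm{tp}_{\mathcal A}(a)$. In this tree, the roles leading from a parent to a child are the super-roles of a single role.
- **(C3)** If an element $d$ of a model of $\mathcal T$ satisfies all of $\mathrm{tp}_{\mathcal A}(a)$, then $\mathcal U_a$ maps homomorphically into that model with $a\mapsto d$.

We call $a$ the *anchor* of the elements of $\mathcal U_a$.

## 3 Reasoning in $\mathcal{ELHI}$ with Tree Codes

A match of a C2RPQ needs only one path per atom. The next definition describes the resulting shape.

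**Definition 2.** A pointed ABox $(\mathcal A,\vec a)$ is *$k$-thin* if its underlying undirected multigraph is a subdivision of a multigraph with at most $k$ vertices, among them $\vec a$, and at most $k$ edges. Loops are allowed. We call these vertices *corners* and the subdivided edges *segments*.

Every ABox is $k$-thin for some $k$, and every node of degree at least three is a corner.

To apply automata, we write ABoxes as terms. Fix $Q=(\mathcal T,\Sigma,q)$, and let $M\ge1$ be the number of variables plus the number of atoms of $q$. We use *names* $y_1,\dots,y_M$, the first of which are the answer variables.

**Definition 3.** A *code* is a finite term over the constant $\top$, the binary symbol $\wedge$, and the following unary symbols: the tests and roles over $\Sigma$, the names, and $\mathsf{new}$. Each name must occur once or twice, and $\mathsf{new}$ at most $M$ times.

The ABox $\mathcal A_t$ of a code $t$ is obtained from the positions of $t$ as follows.

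- A position labelled by $\wedge$, a test or a name is identified with its children.
- Positions with the same name are identified.
- A test $\langle A\rangle$ puts the label $A$ on its position.
- A role $r$ gives an $r$-edge from its position to the child.

The ABox is pointed at the answer variables, and $t$ is *positive* if $\mathcal A_t$ is. We write $\mathrm{br}(t)$ for the number of occurrences of $\wedge$ in $t$.

**Example 1.** Omitting unused names, the code $y_1(r(\wedge(\langle A\rangle(\top),\,s(y_1(\top)))))$ describes $\{r(a,a'),A(a'),s(a',a)\}$. Repeated names close cycles, while $\mathsf{new}$ starts an unrelated node.

A *location* in $t$ is a pair $(v,i)$ of a position and an index $0\le i\le M$. It denotes the node of $v$ if $i=0$, and the node named $y_i$ otherwise. A *shift* is one of the following changes of location, in either direction:

- from $(v,i)$ to $(v',i)$, where $i\ge1$ and $v'$ is a child of $v$;
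- from $(v,0)$ to $(v,i)$, where $v$ is labelled $y_i$;
- from $(v,0)$ to $(v',0)$, where the label of $v$ identifies it with its child $v'$.

Two locations denote the same node iff they are connected by shifts.

Our tree automata are nondeterministic and top-down, with one initial state and transitions $(b,\lambda,b_1,\dots,b_j)$ for letters $\lambda$ of arity $j$.

**Lemma 1.** *A tree automaton $\mathfrak B_Q$ that accepts exactly the positive codes can be built in time exponential in $|Q|$.*

The ABox of a code has at most $M$ independent cycles, while a $k$-thin ABox may have about $k$. The next lemma removes the surplus cycles at a bounded cost in branching.

**Lemma 2.** *For every $k$ there is a number $f(k)$, depending only on $k$ and $Q$, with the following property. For each positive $k$-thin $(\mathcal A,\vec a)$ there is a positive code $t$ with $\mathcal A_t\to(\mathcal A,\vec a)$ and $\mathrm{br}(t)\le f(k)$.*

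The bound $M$ does not depend on $k$. This lets a single automaton account for candidate rewritings of every size.

## 4 Rewriting Navigational Queries

We read candidate rewritings off $\mathfrak B_Q$. For states $b',b$, let $L(b',b)$ be an RPE for the words of tests and roles that lead $\mathfrak B_Q$ from $b'$ to $b$.

**Definition 4.** An *outline* $o$ is a code without tests and roles in which every position $v$ is assigned a transition of $\mathfrak B_Q$ for its letter. Let $b_v$ be the source state of this transition. Let $b'_v$ be the state that the parent's transition sends to $v$, or the initial state if $v$ is the root. We put
$$q_o:=\bigwedge_v L(b'_v,b_v)(z'_v,z_v).$$
Here $z_v$ is $y_j$ if $v$ is labelled $y_j$, and is fresh otherwise. The variable $z'_v$ is $z_u$ if $v$ has a parent $u$ not labelled $\mathsf{new}$, and is fresh otherwise.

The query $\mathrm{rew}_k(Q)$ is the union of all $q_o$ with $\mathrm{br}(o)\le k$, omitting those in which some language is empty.

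These outlines have at most $2k+1+3M$ positions, so the union is finite and computable.

**Lemma 3.** *A tuple $\vec a$ is an answer to $\mathrm{rew}_k(Q)$ over $\mathcal A$ iff $\mathcal A_t\to(\mathcal A,\vec a)$ for some positive code $t$ with $\mathrm{br}(t)\le k$.*

For a positive code $t$, let $\beta(t)$ be the least value of $\mathrm{br}(t')$ over all positive codes $t'$ with $\mathcal A_{t'}\to\mathcal A_t$.

**Theorem 1.** *The following are equivalent for every OMQ $Q$.*

1. *$Q$ has a rewriting.*
2. *There is a $k$ such that every positive pointed ABox receives a homomorphism from a positive $k$-thin one.*
3. *The function $\beta$ is bounded on the positive codes.*

*If $k$ bounds $\beta$, then $\mathrm{rew}_k(Q)$ is a rewriting of $Q$.*

**Example 2.** Take the query $A(x)$ and $\Sigma=\{A,B,r,s\}$. Under $\{B\sqcap\exists r.A\sqsubseteq A\}$, it has the rewriting $(\langle B\rangle r)^*\langle A\rangle(x,y)$.

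Now add $\exists s.\top\sqsubseteq B$. Consider an $r$-path $a_0,\dots,a_n$, pointed at $a_0$, with the label $A$ on $a_n$ and an $s$-edge from every other $a_i$ to a fresh node. A positive ABox that maps to it must contain an $r$-path of length $n$ whose inner nodes all have outgoing $s$-edges. It thus has at least $n-1$ corners, so no rewriting exists.

If we also add $\exists s.\exists s^-.\exists r.A\sqsubseteq A$, each side branch can be replaced by a detour. The query then has the rewriting $((\langle B\rangle+ss^-)r)^*\langle A\rangle(x,y)$.

All three TBoxes have a conjunction on a recursive cycle through a role, which the conditions of [10] and [17] exclude.

### 4.1 From Atomic Queries to NCQs

We next identify the TBoxes under which every NCQ can be rewritten.

**Definition 5.** An RPE $\pi^*$ is *$\mathcal T$-simple* if it contains no tests and one of the following holds:

- (a) it has the same language as $(r_1+\dots+r_n)^*$ for some roles $r_i$;
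- (b) there are no roles $r,r'$ in $\pi$ and no role $s$ with $s\sqsubseteq^*r$ and $s^-\sqsubseteq^*r'$.

A UC2RPQ is $\mathcal T$-simple if all its outermost starred subexpressions are.

Every NCQ is $\mathcal T$-simple by (a). If role inclusions relate only role names, as in $\mathcal{ELH}i^{ql}$, then (b) also admits all regular expressions over role names, such as $(rs)^*$.

**Theorem 2.** *For every $\mathcal{ELHI}$ TBox $\mathcal T$ and signature $\Sigma$, the following are equivalent.*

1. *$(\mathcal T,\Sigma,A(x))$ has a rewriting for each concept name $A$ in $\mathcal T$.*
2. *$(\mathcal T,\Sigma,q)$ has a rewriting for each NCQ $q$.*
3. *$(\mathcal T,\Sigma,q)$ has a rewriting for each $\mathcal T$-simple UC2RPQ $q$.*

For instance, if the condition of [10] holds for every concept name of $\mathcal T$, then all NCQs are rewritable under $\mathcal T$.

*Remark.* For $\mathcal{ELH}i^{ql}$ to satisfy item 1, its locality condition must take entailed inclusions into account, as the discussion in [17] assumes. Read literally, the definition admits
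$$\{A_1\sqcap A_2\sqsubseteq B,\ B\sqsubseteq\exists r.C,\ \exists r.C\sqsubseteq H,\ \exists s_1.H\sqsubseteq A_1,\ \exists s_2.H\sqsubseteq A_2\}.$$
On data over $\{s_1,s_2,H\}$, this TBox derives $H$ exactly as $\exists s_1.H\sqcap\exists s_2.H\sqsubseteq H$ does. Hence $H(x)$ has no rewriting, by Theorem 1 and Lemma 8 in the appendix.

## 5 Deciding Rewritability

It remains to decide whether $\beta$ is bounded. We compute $\beta$, up to an additive constant, by a weighted monadic program on codes.

**Definition 6.** A *program* $\Pi$ runs on finite trees over letters of arity at most two. It has finitely many predicates, among them a goal $G$, and rules
$$P\leftarrow d_1{:}P_1,\dots,d_j{:}P_j\qquad(0\le j\le2,\ d_i\in\{0,1,2,\uparrow\}).$$
Each rule has a *weight* in $\{0,1\}$ and a set of letters as its *guard*. At a position $v$ whose letter is in the guard, it derives $P(v)$ from the facts $P_i(v_i)$. According to $d_i$, the position $v_i$ is $v$, its first child, its second child or its parent, and it must exist.

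A *derivation* is a finite tree of rule applications, and its weight is the sum of their weights. The value $\Pi(t)$ is the least weight of a derivation of $G$ at the root of $t$, or $\infty$ if there is none.

By default, a rule has weight $0$ and admits all letters. We merge rules that differ only in their guards, so $n$ predicates give $O(n^3)$ rules.

**Lemma 4.** *In time exponential in $|Q|$, one can build a program $\Pi_Q$ with $\Pi_Q(t)\le\beta(t)\le\Pi_Q(t)+3M$ for all positive codes $t$.*

The next statement is a variant of known limitedness results for cost automata on trees [3,12]. We include a proof to obtain the bound for our programs. The size $\|\mathfrak B\|$ of an automaton includes its alphabet.

**Proposition 1.** *Given a program $\Pi$ with $n$ predicates and a tree automaton $\mathfrak B$, one can decide in time $(2^n\|\mathfrak B\|)^{\mathrm{poly}(n)}$ whether $\Pi$ has a finite bound on the trees accepted by $\mathfrak B$. If so, a bound can be computed.*

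**Algorithm 1: $\mathtt{rewriteOMQ}(Q)$.**

1. Build $\mathfrak B_Q$ and $\Pi_Q$.
2. If $\Pi_Q$ is unbounded on the codes accepted by $\mathfrak B_Q$, report that $Q$ has no rewriting.
3. Otherwise compute a bound $K$ and return $\mathrm{rew}_{K+3M}(Q)$.

**Theorem 3.** *Given an $\mathcal{ELHI}$ TBox $\mathcal T$, a signature $\Sigma$ and a UC2RPQ $q$, it is decidable in 2ExpTime whether $(\mathcal T,\Sigma,q)$ has a rewriting. If it has one, Algorithm 1 returns a rewriting.*

The time bound concerns the decision in steps 1 and 2; the output of step 3 may be larger. For the decision, the bound is optimal.

**Theorem 4.** *Deciding whether an OMQ $(\mathcal T,\Sigma,q)$ has a rewriting is 2ExpTime-hard, even for $\mathcal{EL}$ TBoxes and Boolean NCQs. For full signatures and UC2RPQs it is ExpSpace-hard, even for a fixed $\mathcal{EL}$ TBox.*

## 6 Conclusion and Future Work

We have characterized the UC2RPQs that can be rewritten under a given $\mathcal{ELHI}$ TBox, and the TBoxes under which all NCQs can be rewritten. Both properties are decidable. The first is 2ExpTime-complete when the data signature is part of the input.

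We leave open the exact complexity for atomic queries and for full signatures. Our algorithm has not been implemented, and its bound on branching is very large. Since every $\mathrm{rew}_k(Q)$ is sound, it would be useful to know how often a small $k$ already gives all answers on real ontologies.

## A Proofs for Section 3

**Proof of Lemma 1.** We attach a finite part of the chase to the code, check a match there, and then erase the attached part.

*Extensions.* An *extension* $\hat t$ of a code $t$ arises by inserting two kinds of symbols.

- For each non-answer variable $z$ of $q$, we insert exactly one unary *mark* $\hat z$. The answer variables are already marked by their names.
- We may replace subterms $t_1$ by $\oplus(t_1,\alpha(t_2))$. Here $\alpha$ is an axiom $A\sqsubseteq\exists r.B$ of $\mathcal T$, used as a unary symbol. The term $t_2$ is built from $\top$, marks and further such uses of $\oplus$.

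Marks and $\oplus$ are identified with their children, and $\alpha$ starts a new element. Locations and shifts extend accordingly.

Let $\mathcal I_{\hat t}$ be the least interpretation on these elements with three properties. It contains $\mathcal A_t$. It satisfies the axioms of $\mathcal T$ other than those of the form $A\sqsubseteq\exists r.B$. Finally, if the element of a position labelled $A\sqsubseteq\exists r.B$ is in $A$, then the element of its child is an $r$-successor of it and is in $B$. Call $\hat t$ *good* if its marks give a match of a disjunct of $q$ in $\mathcal I_{\hat t}$.

A positive code has a good extension. Indeed, a match appears after finitely many chase steps, and we attach the elements created in those steps. Conversely, let $\hat t$ be good and let $\mathcal J$ be a model of $\mathcal T$ and $\mathcal A_t$. Map the new elements into $\mathcal J$ from the top down. For $\alpha=A\sqsubseteq\exists r.B$, choose an $r$-successor in $B$ if the image of the parent is in $A$, and any element otherwise. By minimality of $\mathcal I_{\hat t}$, this is a homomorphism. It carries the match into $\mathcal J$, so $t$ is positive.

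*Recognizing good extensions.* We use a program in the sense of Definition 6 and ignore weights. It has the following predicates.

- $[A,i]$ holds at $v$ if the element at $(v,i)$ belongs to $A$ in $\mathcal I_{\hat t}$.
- $[p,i]$, for a state $p$ of an NFA for an atom $\pi(z,z')$, holds at $v$ if a path accepted from $p$ leads from the element at $(v,i)$ to the element marked $z'$.

Both kinds are propagated along shifts. Every edge of $\mathcal I_{\hat t}$ comes from a position labelled by a role or an axiom, together with its child. Hence each application of an axiom or an NFA transition involves one position or two adjacent ones. With auxiliary predicates for letters and long conjunctions, it can be written as rules. An atom $\pi(z,z')$ holds if $[p_0,0]$ is derived at a mark of $z$, for the initial state $p_0$. These results are passed to the root and combined according to $q$. The program has polynomially many predicates.

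We turn it into a tree automaton as usual for two-way alternating automata (cf. [21]). For each position $v$, the automaton guesses a linearly ordered set of facts about $v$, its parent and its children. The guesses of adjacent positions must agree on the two positions they share. Each guessed fact about $v$ must follow by a rule from earlier facts in the guess for $v$, and the goal must be guessed at the root. Orders that agree in this way amalgamate along the tree into one linear order. So a correct guess exists iff the goal is derivable. The automaton has exponential size.

*Erasing.* Intersect it with an exponential-size automaton that checks the shape of extensions and counts names, marks and $\mathsf{new}$. Then apply $\hat z(t_1)\mapsto t_1$ and $\oplus(t_1,t_2)\mapsto t_1$. On the automaton, this turns the transitions for marks into $\varepsilon$-transitions. The same happens to each transition for $\oplus$ whose second target state accepts some tree. The remaining transitions for new symbols are deleted. Eliminating the $\varepsilon$-transitions gives $\mathfrak B_Q$. ∎

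**Proof of Lemma 2.** Let $\Gamma$ be the multigraph underlying $\mathcal A$. Let $c$ be the number of concept names in $Q$, and let $N$ bound the number of states of NFAs for the atoms of $q$. Fix a disjunct $\varphi$ of $q$ with a match $\mu$ for $\vec a$ in the canonical model. Declare the anchors of all $\mu(z)$ to be corners. There are now at most $k'=k+M$ corners and at most $k'$ segments.

For each atom, fix a witnessing path with an accepting run in which no pair of an element and a state repeats. Delete the tests and the steps inside the trees $\mathcal U_a$. Replace each remaining step by an edge of $\mathcal A$ that justifies it according to (C2). This gives a walk in $\Gamma$ between the anchors of the two variables, which visits corners at most $k'N$ times.

*Step 1: a covering with few cycles.* View $\varphi$ as a graph, with variables as vertices and atoms as edges. The walks define a continuous map from this graph to $\Gamma$.

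We use three standard facts about connected graphs [16, Sections 1.3 and 1.A]:

- every subgroup of the fundamental group is the isomorphic image of the fundamental group of a connected covering;
- a map lifts to that covering if its induced image lies in the subgroup;
- the fundamental group is free, and its rank is the number of edges outside any spanning tree.

For each component $C$ of $\varphi$, take the covering of the relevant component of $\Gamma$ that belongs to the image of the fundamental group of $C$. This image has a generating set no larger than the number of atoms of $C$. Let $p:\tilde\Gamma\to\Gamma$ be the disjoint union of these coverings, with labels, roles, corners and segments pulled back from $\mathcal A$.

Each variable $z$ then has a *lifted anchor* $g_z$, and the walk of an atom $\pi(z,z')$ lifts to a walk from $g_z$ to $g_{z'}$. In any finite subgraph of $\tilde\Gamma$, the number of edges outside a spanning forest is at most the number of atoms of $\varphi$.

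The *ball of radius $i$* around a corner consists of that corner and all paths of at most $i$ segments starting there. Let $\mathcal A'$ be the union of the balls of radius $k'(N+c)$ around the lifted anchors, pointed at the lifted anchors of $\vec x$. Then $p$ maps $\mathcal A'$ homomorphically to $(\mathcal A,\vec a)$. The lifted walks lie in the balls of radius $k'N$ around the lifted anchors.

*Step 2: types are preserved.* We show that every node $g$ in these smaller balls satisfies
$$\mathrm{tp}_{\mathcal A'}(g)\supseteq\mathrm{tp}_{\mathcal A}(p(g)).\tag{1}$$
For a corner $a$ of $\mathcal A$, take the ball of radius $i$ around a lift of $a$ in the universal covering. Let $\tau_i(a)$ be the type of its centre. These sets grow with $i$, and their sizes sum to at most $k'c$. So there is an $i\le k'c$ with $\tau_i=\tau_{i+1}$.

For a segment $e$ from $a$ to $a'$, let $\mathcal A_e$ be a copy of $e$ with two distinct ends, labelled $\tau_i(a)$ and $\tau_i(a')$. In the universal covering, the ball of radius $i+1$ around one end of a lift of $e$ contains that lift and the balls of radius $i$ around both ends. Whatever $\mathcal A_e$ entails at its first end therefore lies in $\tau_{i+1}(a)=\tau_i(a)$, and symmetrically for the other end.

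Glue the canonical models of all $\mathcal A_e$ together at the corners. For each isolated corner, add the canonical model of its one-node ABox. Only elements with equal labels are identified, and the left-hand side of an axiom involves at most one edge. Hence the result is a model of $\mathcal T$ and $\mathcal A$. It follows that $\mathrm{tp}_{\mathcal A}(a)\subseteq\tau_i(a)$ for corners $a$, and $\mathrm{tp}_{\mathcal A}(a)\subseteq\mathrm{tp}_{\mathcal A_e}(a)$ for inner nodes $a$ of $e$.

If $g$ is a corner in one of the smaller balls, then the ball defining $\tau_i(p(g))$ maps into $\mathcal A'$ with its centre at $g$. So $\mathcal A'$ entails $\tau_i(p(g))$ at $g$, which gives (1) for corners. The inclusion for $\mathcal A_e$ then gives (1) for inner nodes.

*Step 3: $\mathcal A'$ is positive.* Let $\mathcal J$ be a model of $\mathcal T$ and $\mathcal A'$. By (1) and (C3), each node $g$ of a lifted walk has a homomorphism $h_g:\mathcal U_{p(g)}\to\mathcal J$ with $p(g)\mapsto g$. Map each variable $z$ to $h_{g_z}(\mu(z))$. Every witnessing path can be reproduced in $\mathcal J$. Its steps between ABox nodes follow the lifted walk, and its remaining sections follow the maps $h_g$. This gives a match of $\varphi$.

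*Step 4: the code.* The ABox $\mathcal A'$ has at most $M$ components. Choose a spanning forest rooted at corners, write its trees as terms, and join them using $\wedge$ and $\mathsf{new}$. Insert the answer variables at their nodes. For each edge $r(g,g')$ outside the forest, take an unused name $y$, add the branch $r(y(\top))$ at $g$, and insert $y$ at $g'$. Step 1 shows that there are enough names. Insert each remaining name once at the root.

The result is a code for $\mathcal A'$. Apart from joining the components, it needs $\wedge$ only at corners, at most $2k'$ times at each. There are at most $M(2k'+1)^{k'(N+c)}$ corners, which gives $f(k)$. ∎

## B Proofs for Section 4

**Proof of Lemma 3.** Deleting all tests and roles from an accepting run of $\mathfrak B_Q$ leaves an outline. Hence the positive codes are exactly the terms obtained from an outline $o$ by inserting a word of $L(b'_v,b_v)$ above each position $v$. These insertions do not change $\mathrm{br}$. A homomorphism from the ABox of such a code amounts to a match of $q_o$ in which the inserted words witness the atoms. ∎

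**Proof of Theorem 1.** (1 ⇒ 2). Let each disjunct of a rewriting have at most $k$ variables and at most $k$ atoms. Given a positive $(\mathcal A,\vec a)$, take a match of some disjunct. Create a node for each variable. For each atom, join its two nodes by a fresh path that copies the edges and tested labels of a witnessing walk. If that walk has no edges, identify the two nodes and add the tested labels. The resulting pointed $\Sigma$-ABox is $k$-thin and maps to $(\mathcal A,\vec a)$. It satisfies the rewriting, so it is positive.

(2 ⇒ 3). For a positive code $t$, apply item 2 to $\mathcal A_t$ and then Lemma 2. This gives $\beta(t)\le f(k)$.

(3 ⇒ 1). Let $k$ bound $\beta$. By Lemma 3 and (C1), every answer to $\mathrm{rew}_k(Q)$ is certain. Conversely, let $(\mathcal A,\vec a)$ be positive. Lemma 2 gives a positive code $t$ with $\mathcal A_t\to(\mathcal A,\vec a)$. Since $\beta(t)\le k$, some positive $t'$ with $\mathrm{br}(t')\le k$ has $\mathcal A_{t'}\to\mathcal A_t$. By Lemma 3, $\vec a$ is an answer to $\mathrm{rew}_k(Q)$. ∎

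**Proof of Theorem 2.** The implications 3 ⇒ 2 ⇒ 1 are immediate. Assume item 1, and let $q$ be $\mathcal T$-simple. By distributing unions and splitting concatenations, we may assume that each RPE in $q$ is $\varepsilon$, a test, a role or a $\mathcal T$-simple star. Let $M$ refer to this query, and let $c$ be the number of concept names in $(\mathcal T,\Sigma,q)$.

Atomic queries for names outside $\mathcal T$ are their own rewritings. Hence a single $k$ satisfies item 2 of Theorem 1 for all $c$ atomic queries.

Take a positive $(\mathcal A,\vec a)$ and a match in its canonical model. Each atom has a witnessing path that crosses no edge of a tree $\mathcal U_a$ in both directions. For stars of kind (a), take a shortest path. For stars of kind (b), every path has this property by (C2). The other atoms need at most one step.

Such a path cannot enter and leave a tree between two steps along ABox edges. It therefore consists of three possibly empty parts: one in the tree of its first anchor, a test-free walk along ABox edges, and one in the tree of its last anchor.

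Build $\mathcal A'$ as follows. Start with the anchors of the variables. For each middle part, add a fresh path that copies the justifying edges of $\mathcal A$. For each anchor $a$ and each $B\in\mathrm{tp}_{\mathcal A}(a)$, take a $k$-thin pointed ABox that is positive for $B(x)$ and maps to $(\mathcal A,a)$, and glue its distinguished node to $a$.

Then $(\mathcal A',\vec a)$ maps to $(\mathcal A,\vec a)$ and is $(M+Mck)$-thin. The anchors keep their types, so by (C3) the match can be reproduced in every model of $\mathcal T$ and $\mathcal A'$. Theorem 1 now gives a rewriting. ∎

## C Proofs for Section 5

A program is *linear* if its rules have at most one premise, and *downward* if it does not use $\uparrow$.

### C.1 Walks in Trees

A *walker* over a program $\Pi_0$ has finitely many states and two kinds of steps.

- A *move* $(p,d,p')$, with $d\in\{1,2,\uparrow\}$, goes in direction $d$ and changes the state from $p$ to $p'$. It costs nothing.
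- A *stay* changes only the state. It has a guard, a weight in $\{0,1\}$, and possibly a *side predicate* $S$ of $\Pi_0$. Its cost at $v$ is its weight plus, if $S$ is present, the least weight of a derivation of $S(v)$.

A *pattern* is a multiset of atoms $(z,p,p',z')$. Here $p,p'$ are states, and $z,z'$ are variables or the symbol $\bullet$. A *realization at $v$* maps $\bullet$ to $v$ and the variables into the subtree of $v$. It also provides, for each atom, a walk inside that subtree from $z$ in state $p$ to $z'$ in state $p'$. Its cost is the total cost of these walks.

We evaluate patterns by distributing them over subtrees, as is done for conjunctive queries in [11].

**Lemma 5.** *Consider a walker with $m\ge2$ states over $\Pi_0$ and a set $\Phi$ of patterns with at most $\ell$ atoms each. By adding $(\ell m)^{O(\ell)}$ predicates and downward rules for them to $\Pi_0$, one obtains a program whose value is the least cost of realizing a member of $\Phi$ at the root.*

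*Proof.* Fix $2\ell$ variables, and introduce a predicate $[\psi]$ for each pattern $\psi$ over them with at most $6\ell$ atoms. The goal follows from $[\psi]$ for each $\psi\in\Phi$. A *loop* is an atom $(\bullet,p,p',\bullet)$. The other rules are as follows.

1. The empty pattern and each pattern $\{(\bullet,p,p,\bullet)\}$ need no premise. Each stay from $p$ to $p'$ gives a rule for $\{(\bullet,p,p',\bullet)\}$, with the same guard and weight and with the side predicate, if any, as premise.
2. $[\psi]\leftarrow0{:}[\psi']$, where $\psi'$ replaces one variable by $\bullet$ throughout.
3. $[\psi]\leftarrow0{:}[\psi']$, where $\psi'$ replaces an atom $(z,p,p',z')$ by $(z,p,p'',\bullet)$ and $(\bullet,p'',p',z')$.
4. $[\psi_1\uplus\psi_2]\leftarrow0{:}[\psi_1],\,0{:}[\psi_2]$, where $\psi_1$ and $\psi_2$ share no variable.
5. $[\psi]\leftarrow d{:}[\psi']$ for $d\in\{1,2\}$, where $\psi'$ arises as follows. In every atom starting with $\bullet$, the first state $p$ is replaced by some $p_1$ with a move $(p,d,p_1)$. In every atom ending with $\bullet$, the last state $p'$ is replaced by some $p_2$ with a move $(p_2,\uparrow,p')$.

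By induction on derivations, a derivation of $[\psi](v)$ of weight $w$ gives a realization at $v$ of cost at most $w$.

We prove the converse for patterns with at most $2\ell$ atoms and at most $2\ell$ occurrences of variables, by induction on the height of $v$.

First consider a single loop, and use an inner induction on the length of its walk. If the walk is empty or a single stay, use rule 1. If it is at $v$ after a proper non-empty prefix, split it there by rules 3 and 4. Otherwise it moves to a child, remains in that subtree and moves back, so rule 5 applies.

For a general pattern, use rule 2 on the variables mapped to $v$. Use rule 3 to cut each walk that visits $v$ at its first and last visit. This gives at most $6\ell$ atoms. Separate the loops by rule 4 and treat them as above.

Every remaining atom contains a variable. No step has added occurrences of variables, so at most $2\ell$ atoms remain. Each of their walks lies in the subtree of one child, except for a possible end at $\bullet$. Atoms belonging to different children share no variable. Rules 4 and 5 pass the two groups to the children, where the induction hypothesis applies. None of these steps increases the cost. ∎

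**Proof of Lemma 4.** We define a walker that guesses a term, runs $\mathfrak B_Q$ on it, and maps it into $\mathcal A_t$. Its main states are the pairs $(b,i)$ of a state of $\mathfrak B_Q$ and an index $0\le i\le M$. At position $v$, this state means that $\mathfrak B_Q$ is in state $b$ at the node denoted by $(v,i)$.

The walker has the following steps. A step that combines a move with a check of a letter uses a private intermediate state.

- It may perform any shift, keeping $b$.
- For a transition $(b,\langle A\rangle,b')$, it may change from $(b,0)$ to $(b',0)$ at a position labelled $\langle A\rangle$.
- For a transition $(b,r,b')$, it may change from $(b,0)$ to $(b',0)$ while moving down from a position labelled $r$, or up to a position labelled $r^-$.
- For a transition $(b,\wedge,b_1,b_2)$, it has a stay from $(b,i)$ to $(b_1,i)$ with side predicate $S_{(b_2,i)}$, and one to $(b_2,i)$ with side predicate $S_{(b_1,i)}$.

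The stays in the last item have weight 1, and all others have weight 0.

The program $\Pi_0$ has a predicate $S_p$ for each state $p$. A move $(p,d,p')$ gives the rule $S_p\leftarrow d{:}S_{p'}$. A stay from $p$ to $p'$ gives $S_p\leftarrow0{:}S_{p'}$, with the same guard and weight and with the side predicate, if any, as a second premise. Finally, $S_{(b,i)}$ needs no premise if $(b,\top)$ is a transition.

Call a term *plain* if it contains no names and no $\mathsf{new}$. Shifts connect exactly the locations of the same node. Hence, by induction on terms and on derivations, $S_{(b,i)}(v)$ has a derivation of weight $w$ iff some plain term with $w$ occurrences of $\wedge$ is accepted from $b$ and maps into $\mathcal A_t$ with its root at $(v,i)$.

Similarly, consider plain contexts with one hole that lead $\mathfrak B_Q$ from $b'$ at the root to $b$ at the hole, and that map into $\mathcal A_t$ with the root at $(v',i')$ and the hole at $(v,i)$. Following the branch to the hole shows that their least number of occurrences of $\wedge$ equals the least cost of a walk from $v'$ in state $(b',i')$ to $v$ in state $(b,i)$.

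Now take any outline $o$ with $\mathrm{br}(o)\le3M$. Choose an index $i_z$ for each variable $z$ of $q_o$, with $i_{y_j}=j$ for the answer variables. Form the pattern that has the atom
$$\bigl(z'_v,\ (b'_v,i_{z'_v}),\ (b_v,i_{z_v}),\ z_v\bigr)$$
for each position $v$ of $o$. Let $\Phi$ contain all these patterns, and let $\Pi_Q$ be the program from Lemma 5. Here $\ell\le9M+1$ and the walker has exponentially many states, so the construction takes exponential time.

A realization of cost $w$ supplies a plain context above each position of $o$. Inserting these contexts gives a positive code $t'$ with $\mathcal A_{t'}\to\mathcal A_t$ and $\mathrm{br}(t')\le w+3M$. Thus $\beta(t)\le\Pi_Q(t)+3M$.

Conversely, let $t'$ be positive with $\mathcal A_{t'}\to\mathcal A_t$, and fix an accepting run on $t'$. Choose a leaf below each of the at most $3M$ occurrences of a name or $\mathsf{new}$. Keep these occurrences, the chosen leaves, and each $\wedge$ that has chosen leaves in both subtrees. The kept positions form an outline with $\mathrm{br}\le3M$, and $t'$ arises from it by inserting plain contexts. The homomorphism therefore gives a realization of cost at most $\mathrm{br}(t')$. Thus $\Pi_Q(t)\le\beta(t)$. ∎

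### C.2 Limitedness

An *annotation* $\theta$ of a tree $t$ adds to each position a letter from a finite set $\Theta$. We write $t\otimes\theta$ for the annotated tree.

**Lemma 6.** *From a program $\Pi$ with $n$ predicates one can build a set $\Theta$ of size $2^{\mathrm{poly}(n)}$ and a linear program $\Pi'$ with $O(n)$ predicates such that $h(t):=\max_\theta\Pi'(t\otimes\theta)$ satisfies $h(t)\le\Pi(t)\le2^{h(t)}$. If $\Pi$ is downward, so is $\Pi'$.*

*Proof.* Replace each predicate by two copies that record whether the derivation has weight zero or positive weight, and copy the rules accordingly. A new goal follows from either copy of the old one. *Charge* a rule if it has weight 1 or two positive premises. The *rank* of a derivation is the largest number of charged rules on a branch.

A derivation of rank $\rho$ and weight $w$ satisfies $\rho\le w\le2^\rho-1$. This follows by induction. An uncharged rule inherits both numbers from its only positive premise, or has both equal to zero. A charged rule raises the largest rank of a premise by one. It also raises the largest weight $w'$ of a premise to a value between $w'+1$ and $2w'+1$, where maxima over no premises are zero. So it suffices to make $h(t)$ the least rank of a derivation of the goal at the root.

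A letter of $\Theta$ selects one premise of each rule with two premises. At each position, $\Pi'$ keeps only the selected premises. Its rules have weight 1 iff they are charged. For any $\theta$, following the selections through a derivation of rank $\rho$ gives a $\Pi'$-derivation of weight at most $\rho$.

Conversely, let $\rho(F)$ be the least rank of a derivation of the fact $F$. Put $\rho(F)=\infty$ if there is none, or if the position of $F$ does not exist. Let $\theta$ always select a premise with the largest value of $\rho$. By induction, every $\Pi'$-derivation of $F$ on $t\otimes\theta$ has weight at least $\rho(F)$. ∎

The next proof adapts Bojańczyk's limitedness game [7] to trees.

**Lemma 7.** *Proposition 1 holds for linear downward programs.*

*Proof.* We may assume that $\mathfrak B$ accepts some tree from each of its states. Two players, Builder and Finder, play in rounds $i=0,1,\dots$, starting from the initial state.

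In round $i$, Builder picks a transition from the current state, say with letter $\lambda_i$. Finder then selects a set of edges, as described below. If $\lambda_i$ is a constant, the play ends. Otherwise Finder also picks a child $d_i$, which determines the next state.

A play defines a weighted graph on the pairs $(P,i)$ and an extra vertex $\checkmark$. Each rule with head $P$ whose guard contains $\lambda_i$ gives an edge of the same weight from $(P,i)$ to

- $(P',i)$, if its premise is $0{:}P'$;
- $(P',i+1)$, if its premise is $d_i{:}P'$;
- $\checkmark$, if it has no premise.

In round $i$, Finder selects among the edges that end in level $i$ or lead from level $i$ to $\checkmark$. All of them are known at that point. Finder wins if both of the following hold:

- (i) no infinite path of selected edges from $(G,0)$ has infinite weight;
- (ii) if the play is finite, a path of selected edges leads from $(G,0)$ to $\checkmark$.

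*Solving the game.* Pad finite plays with empty rounds. A Büchi automaton with $O(n)$ states recognizes violations of (i). It guesses the path level by level, and enters an accepting sink if it reaches a cycle of positive weight within a level. Condition (ii) can be tracked by a subset construction.

Determinization [20] gives a parity game with $\|\mathfrak B\|^{O(1)}2^{\mathrm{poly}(n)}$ positions and $O(n)$ priorities. A parity game with $m$ positions and $d$ priorities can be solved in time $m^{O(d)}$, with a positional strategy for the winner [22]. This meets the time bound, and gives Finder a finite-memory strategy if Finder wins. It remains to show that Finder wins iff $\Pi$ is bounded.

*Suppose that $k$ bounds $\Pi$.* Consider first the game without selections, in which Builder wins the finite plays whose graph has no path of weight at most $k$ from $(G,0)$ to $\checkmark$. This game is open and hence determined. By König's lemma, a winning strategy for Builder would unfold into a finite tree accepted by $\mathfrak B$. A derivation of a linear downward program follows one branch, so that tree would have value greater than $k$. Thus Finder has a winning strategy for choosing the directions.

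Let $\delta(u)$ be the distance from $(G,0)$ to $u$ in the graph of the play. For $u$ in level $i$, it is known in round $i$. Finder selects an edge from $u$ to $u'\neq\checkmark$ of weight $w$ if $\delta(u)+w=\delta(u')\le k$. An edge from $u$ to $\checkmark$ is selected if $\delta(u)+w\le k$. Every selected path from $(G,0)$ then has weight at most $k$, which gives (i). In a finite play, a shortest path to $\checkmark$ is selected, which gives (ii).

*Suppose that Finder wins.* Fix a finite-memory winning strategy. The *configuration* of a round consists of Builder's transition and Finder's memory, which includes the previous transition and direction. It determines Finder's choices and the next memory state. Let $m$ be the number of configurations.

Given an accepted tree $t$, let Builder follow an accepting run on $t$. The play is finite, so (ii) gives a simple selected path from $(G,0)$ to $\checkmark$. This path is a derivation on $t$.

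Suppose its weight exceeds $nm$. Then two of its edges of weight 1 start at vertices $(P,i)$ and $(P,i')$ whose rounds have the same configuration. As the path is simple, we may take $i<i'$. Builder can now repeat the moves of rounds $i,\dots,i'-1$ forever. The configurations repeat, and so does the selected section from $(P,i)$ to $(P,i')$. That section has positive weight, contradicting (i). Hence $nm$ bounds $\Pi$. ∎

**Proof of Proposition 1.** Apply Lemma 6 to obtain a linear program $\Pi_1$. We view it as a walker without side predicates. A rule with a premise becomes a stay, followed by a move if its direction is not $0$. A rule without premises becomes a stay into a new state $\mathsf{end}$. The value of $\Pi_1$ is then the least cost of realizing $\{(\bullet,G,\mathsf{end},z)\}$ at the root.

Lemma 5, with $\Pi_0$ empty and $\ell=1$, gives a downward program $\Pi_2$ with the same value and polynomially many predicates. A second application of Lemma 6 gives a linear downward program $\Pi_3$.

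Let $\mathfrak B$ ignore both annotations, which multiplies its size by $2^{\mathrm{poly}(n)}$. On accepted trees, every bound for $\Pi$ is a bound for $\Pi_3$. Conversely, a bound $K$ for $\Pi_3$ gives the bound $2^{2^K}$ for $\Pi$. Now apply Lemma 7. ∎

**Proof of Theorem 3.** By Theorem 1 and Lemmas 1 and 4, $Q$ has a rewriting iff $\Pi_Q$ is bounded on the codes accepted by $\mathfrak B_Q$. Both objects have exponential size, so Proposition 1 decides this in doubly exponential time. If $K$ bounds $\Pi_Q$, then $K+3M$ bounds $\beta$, and $\mathrm{rew}_{K+3M}(Q)$ is a rewriting by Theorem 1. ∎

### C.3 Lower Bounds

Let $\mathcal T_H=\{\exists s_1.H\sqcap\exists s_2.H\sqsubseteq H\}$. Let $\mathcal D_d$ be the complete binary tree of depth $d\ge1$, with $s_i$-edges to the $i$-th children and the label $H$ on the leaves.

**Lemma 8.** *Let $\mathcal A$ be an ABox whose edges and labels over the names of $\mathcal T_H$ are exactly those of $\mathcal D_d$. Suppose that $\mathcal A'$ maps to $\mathcal A$, and that $\mathcal T_H$ derives $H$ at a node of $\mathcal A'$ mapped to the root of $\mathcal D_d$. Then $\mathcal A'$ is not $k$-thin for any $k<2^d-2$.*

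*Proof.* A node mapped to an inner node of $\mathcal D_d$ has no label from $\mathcal T_H$. If $H$ is derived there, it has an $s_1$-successor and an $s_2$-successor satisfying $H$, and these map to the two children. By induction, $\mathcal A'$ contains a copy of the tree underlying $\mathcal D_d$. Its nodes are distinct because their images are. This copy has $2^d-2$ nodes of degree three. ∎

**Proof of Theorem 4.** The following validity problem is 2ExpTime-hard [6]. The input is a nondeterministic automaton $\mathfrak N$ on finite unranked labelled trees, with NFAs describing the allowed sequences of child states, and a Boolean conjunctive query $\varphi$ over the labels and the child and descendant relations. The question is whether every accepted tree satisfies $\varphi$.

We regard trees as ABoxes, with $r$-edges to the children and a concept name $L_\lambda$ for each label $\lambda$. Writing proper descendant atoms as $r(z,z'')\wedge r^*(z'',z')$ turns $\varphi$ into an NCQ.

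Let $\mathcal P$ be the infinite $r$-path with all labels on every node. Whether $\varphi$ holds in $\mathcal P$ is a system of difference constraints, and can be checked in polynomial time. If it does not, then $\varphi$ holds in no tree, and validity is just emptiness of $\mathfrak N$. We may therefore assume that $\mathcal P$ satisfies $\varphi$.

The TBox $\mathcal T$ uses a concept name $S_b$ for each state $b$ of $\mathfrak N$, and a name $N_p$ for each state $p$ of its NFAs, which we take to be disjoint. It contains $\mathcal T_H$ and the following axioms:

- $\top\sqsubseteq N_p$ for each final NFA state $p$;
- $\exists r.S_b\sqcap N_{p'}\sqsubseteq N_p$ for each NFA transition $(p,b,p')$;
- $L_\lambda\sqcap N_p\sqsubseteq S_b$ if $p$ is initial in the NFA for $b$ and $\lambda$;
- $S_b\sqsubseteq\mathit{Acc}$ for each state $b$ allowed at the root;
- $\mathit{Acc}\sqcap H\sqsubseteq\exists u.U$, $\ U\sqsubseteq\exists r.U$, and $U\sqsubseteq L_\lambda$ for all $\lambda$.

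Let $\Sigma$ consist of $r,s_1,s_2,H$ and all $L_\lambda$. By induction on derivations and on runs, $\mathit{Acc}$ is derived at a node of a $\Sigma$-ABox iff an accepted tree maps into the ABox with its root at that node. The axioms in the last item create a copy of $\mathcal P$ and have no effect on ABox nodes. Hence a $\Sigma$-ABox is positive for $(\mathcal T,\Sigma,\varphi)$ iff it satisfies $\varphi$ or has a node at which $\mathit{Acc}\sqcap H$ is derived.

If all accepted trees satisfy $\varphi$, the second alternative implies the first. Then $\varphi$ is a rewriting.

Otherwise, take an accepted tree that violates $\varphi$, and identify its root with the root of $\mathcal D_d$. The resulting ABox is positive and still violates $\varphi$. Any positive $\mathcal A'$ that maps to it also violates $\varphi$, so $\mathit{Acc}\sqcap H$ is derived at some node of $\mathcal A'$. That node must map to the common root. Since $d$ is arbitrary, Lemma 8 and Theorem 1 show that there is no rewriting.

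For full signatures, we reduce from containment of C2RPQs $q_1,q_2$, which is ExpSpace-hard [9]. Assume that they use neither the names of $\mathcal T_H$ nor a further concept name $R$. Take the TBox $\mathcal T_H$ and the query
$$q_2\vee\bigl(q_1\wedge R(z)\wedge H(z)\bigr),$$
with $z$ fresh. If $q_1$ is contained in $q_2$, then $q_2$ is a rewriting.

Otherwise, take a pointed ABox over the names of $q_1$ and $q_2$ that satisfies $q_1$ but not $q_2$. Add a disjoint copy of $\mathcal D_d$ with $R$ on its root. The result is positive and violates $q_2$. In any positive ABox that maps to it, $H$ is therefore derived at a node mapped to that root. Lemma 8 and Theorem 1 again exclude a rewriting. ∎
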